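\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newcommand{\TP}{\mathcal{T}_P}
\newcommand{\I}[1]{\mathbb{I}_{#1}}
\newcommand{\df}[1]{\underline{#1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Unlimited Sampling by Counting Zeros:\\ A Short Proof of the Fourier-Prony Recovery Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Bhandari, Krahmer and Poskitt states that a real trigonometric polynomial of degree at most $P$, folded at most $M$ times by unknown amounts, can be recovered up to a constant from $2(P+M+1)$ noiseless, equispaced samples within one period. We prove this in a few lines from Rolle's theorem and the bound on the number of roots of a polynomial. The proof uses neither the discrete Fourier transform nor Prony's method, and it applies to any known, distinct sampling instants within a period. The recovery procedure it gives is a finite search. For equispaced samples, a second short argument, adapted from Welch--Berlekamp decoding, replaces the search by one linear system and one polynomial division. Both arguments assume that the period and the upper bounds $P$ and $M$ are known.
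\end{abstract}

\tableofcontents

\section*{Frequently Used Symbols}

\begin{center}
\begin{tabular}{ll}
Symbol & Definition \\
$\tau$, $\omega_0$ & Period of the signal and fundamental frequency, $\omega_0=2\pi/\tau$. \\
$\TP$ & Real, $\tau$-periodic trigonometric polynomials of degree at most $P$. \\
$\mathscr{R}_g$ & Step function that the folding subtracts from the input $g$. \\
$M$ & Upper bound on the number of folds. \\
$s_k$, $y[k]$ & Sampling instants and folded samples. \\
$\df{y}$, $\df{f}$ & First differences of $y$ and of the samples of a function $f$. \\
$\I{K}$ & The index set $\{0,\ldots,K-1\}$.
\end{tabular}
\end{center}

\section{Introduction}

\IEEEPARstart{T}{he} {\bf Unlimited Sensing Framework} of Bhandari, Krahmer and Raskar \cite{BKR} is a way to digitize signals whose amplitude exceeds the range $[-\lambda,\lambda]$ of the converter. It has two parts.
\begin{itemize}
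\item A circuit keeps the input within range by subtracting a step function, the \emph{residue}. Each jump of the residue is called a \emph{fold}.
\item A decoder, which sees only samples of the folded signal, must separate the input from the residue.
\end{itemize}
An ideal circuit makes jumps of size $2\lambda$. Bhandari, Krahmer and Poskitt \cite{BKP} found that real circuits depart from this, and gave a recovery guarantee that allows jumps of any size at any time. This paper gives a simpler proof of their guarantee.

\subsection{Overview of Fourier-Prony Recovery}

The main result of \cite{BKP} is the following. Samples are noiseless throughout, and the precise model is recalled in Section~\ref{sec:main}.

\begin{theorem}[Fourier Domain Reconstruction {\cite[Theorem~2]{BKP}}]
\label{thm:BKP}
Consider a real, $\tau$-periodic, $\Omega$-bandlimited signal $g$ that undergoes at most $M$ folds on $[0,\tau)$, and put $P=\lceil \Omega\tau/2\pi\rceil$. If
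\[
0<T\leq \tau/K \qquad\text{and}\qquad K\geq 2(P+M+1),
\]
then $g$ can be recovered, up to an additive constant, from its folded samples at the instants $0,T,\ldots,(K-1)T$.
\end{theorem}

\noindent{\bf How does the proof in \cite{BKP} work?} Taking first differences turns the residue into a train of spikes. The argument then locates and removes these spikes.
\begin{enumerate}
\item A discrete Fourier transform (DFT) is used to isolate bins to which only the spikes contribute.
\item On these bins the data are a sum of exponentials, so they are annihilated by a Prony filter.
\item The filter is identified with the kernel of a Toeplitz matrix, whose rank is obtained from a Vandermonde decomposition.
\item The roots of the filter give the spike positions, and a second linear system gives the amplitudes.
\item The spikes are summed and added to the data, and the result is interpolated.
\end{enumerate}

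\subsection{Related Work}

The later treatments of this model that we know of either keep the Fourier domain separation or pursue a different goal. Shtendel \emph{et al.}~\cite{SFB} extend it to bandpass signals, taking $T=\tau/K$ to avoid spectral leakage. Beckmann \emph{et al.}~\cite{BBI} replace Prony's method by matching pursuit, with a guarantee that restricts where the folds lie. Guo and Bhandari \cite{GB} point out that leakage can defeat Fourier domain recovery, and propose an iterative time domain method. We are not aware of an earlier proof of Theorem~\ref{thm:BKP} that avoids the Fourier domain.

For ideal folding, uniqueness is known without a bound on the number of folds. Zhang \emph{et al.}~\cite{Zhang} characterize it for periodic signals sampled uniformly over a period. Finite-energy signals with infinitely many samples are treated in \cite{RO} and, for non-uniform samples, in \cite{RS}. These results use that the residue lies in $2\lambda\mathbb{Z}$, so they do not cover Theorem~\ref{thm:BKP}.

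Our tools are classical. Comparing two candidates outside their $2M$ exceptional positions is the minimum distance argument for Reed--Solomon codes \cite{ReedSolomon}. The link between such codes and impulse removal is due to Wolf \cite{Wolf}, whose method is the one used in \cite{BKP}. Counting zeros with Rolle's theorem is standard for Chebyshev systems \cite{KS}. The decoder in Section~\ref{sec:alg} is that of Welch and Berlekamp \cite{WB}, in the form given by Gemmell and Sudan \cite{GS}, with solvability obtained by counting unknowns as in \cite{Sudan}. We claim only the application of these ideas to Theorem~\ref{thm:BKP}. None of the cited results is assumed in our proofs.

\subsection{Motivation and Contributions}

There are two reasons to look for another proof.
\begin{enumerate}
\item {\bf The Folds Need Not Be Located.} Most of the work in \cite{BKP} goes into estimating the spikes. The theorem asks for $g$, and there are enough sampling intervals without a fold to determine it.
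\item {\bf The DFT Does Not Cover the Stated Range.} The separation in step 1) uses a DFT of length $K-1$, and is exact when $(K-1)T=\tau$. Under the hypothesis $T\leq\tau/K$ it can fail, as Example~1 shows. Also, the rank statement in step 3) needs the exact number of spikes, whereas the theorem provides an upper bound.
\end{enumerate}

\medskip
\noindent{\bf Contributions:} Our main contribution is the proof of Theorem~\ref{thm:main}, which contains Theorem~\ref{thm:BKP}. It replaces the five steps above by one application of Rolle's theorem and one count of zeros. It keeps the same number of samples, covers every $T\leq\tau/K$ as well as non-uniform instants, and needs only an upper bound on the number of folds.

The method of \cite{BKP} is also computationally efficient. So that this feature is not lost, Theorem~\ref{thm:alg} gives a decoder for equispaced samples that uses $O((P+M)^3)$ exact arithmetic operations. The two proofs are independent, and either one establishes Theorem~\ref{thm:BKP}.

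\medskip
\noindent{\bf Notation.} We write $\jmath=\sqrt{-1}$ and $\I{K}=\{0,\ldots,K-1\}$. Given instants $s_0<\cdots<s_{K-1}$, a vector $y\in\mathbb{R}^K$ and a function $f$, we set
\[
\df{y}[k]=y[k+1]-y[k],\qquad \df{f}[k]=f(s_{k+1})-f(s_k),\qquad k\in\I{K-1}.
\]

\section{Time Domain Reconstruction Approach}
\label{sec:main}

\noindent{\bf Signal Model.} As in \cite{BKP}, a real, $\tau$-periodic, $\Omega$-bandlimited signal belongs to the space $\TP$ of functions
\[
g(t)=\sum_{|p|\leq P}\widehat g_p\,e^{\jmath p\omega_0t},\qquad \widehat g_{-p}=\widehat g_p^{\,*},\qquad \omega_0=\frac{2\pi}{\tau},\qquad P=\left\lceil\frac{\Omega}{\omega_0}\right\rceil .
\]
We need one fact about such sums. For any integer $Q\geq0$ and complex coefficients $u_n$,
\begin{equation}
\label{eq:zeros}
\text{if }\ u(t)=\sum_{n=-P}^{Q}u_ne^{\jmath n\omega_0t}\ \text{ has more than $P+Q$ zeros in $[0,\tau)$, then all $u_n$ vanish.}
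\end{equation}
Indeed, $e^{\jmath P\omega_0t}u(t)$ is a polynomial of degree at most $P+Q$ in $z=e^{\jmath\omega_0t}$, and distinct $t\in[0,\tau)$ give distinct $z$.

\medskip
\noindent{\bf Generalized Modulo Non-linearity.} The folded samples are
\[
y[k]=g(s_k)-\mathscr{R}_g(s_k),\qquad k\in\I{K}.
\]
Having at most $M$ folds means that the observation window splits into at most $M+1$ intervals, on each of which $\mathscr{R}_g$ is constant. The intervals and the constants are arbitrary and unknown. The decoder knows $\tau$, $P$, $M$ and the instants $s_k$.

\subsection{Recovery Approach}

Call a function $f\in\TP$ \emph{consistent} with $y$ if
\begin{equation}
\label{eq:cons}
\df{f}[k]=\df{y}[k]\qquad\text{for all but at most $M$ indices }k\in\I{K-1}.
\end{equation}
The input $g$ is consistent, because the sequence $\mathscr{R}_g(s_k)$ changes value at most $M$ times. This is all that we use about the folding. The recovery rule is to return any consistent function.

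\begin{theorem}[Time Domain Reconstruction]
\label{thm:main}
Let $0\leq s_0<\cdots<s_{K-1}\leq\tau$ with $K\geq2(P+M+1)$, and let $y$ be the noiseless samples at these instants of a signal $g\in\TP$ folded at most $M$ times. Then every $f\in\TP$ consistent with $y$ equals $g$ up to an additive constant.
\end{theorem}

\begin{proof}
Put $h=f-g$. Both $f$ and $g$ satisfy \eqref{eq:cons}, so $h(s_k)=h(s_{k+1})$ for at least
\[
(K-1)-2M\geq 2P+1
\]
indices $k$. For each of them, Rolle's theorem gives a zero of $h'$ in $(s_k,s_{k+1})$. These intervals are disjoint and lie in $(0,\tau)$. Hence $h'\in\TP$ has more than $2P$ zeros in $[0,\tau)$, and \eqref{eq:zeros} with $Q=P$ gives $h'=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BKP}]
Take $s_k=kT$. The $K-1$ equations $\df{f}[k]=\df{y}[k]$ are linear in $f\in\TP$. Run through the ways of deleting $M$ of them until the remaining system is solvable; this must happen because $g$ is consistent. Any solution is consistent, so by Theorem~\ref{thm:main} it equals $g$ up to a constant.
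\end{proof}

\subsection{An Efficient Recovery Algorithm}
\label{sec:alg}

The proof of Theorem~\ref{thm:BKP} is complete, but its search may visit $\binom{K-1}{M}$ linear systems. When $s_k=kT$, one system is enough. In this case $\df{g}[k]=d(kT)$, where
\begin{equation}
\label{eq:d}
d(t)=g(t+T)-g(t)=\sum_{|p|\leq P}\widehat d_p\,e^{\jmath p\omega_0t},\qquad \widehat d_p=\left(e^{\jmath p\omega_0T}-1\right)\widehat g_p .
\end{equation}
Following Welch and Berlekamp, we fit a quotient $b/a$ to the differenced data. That is, we look for
\[
a(t)=\sum_{n=0}^{M}a_ne^{\jmath n\omega_0t},\qquad b(t)=\sum_{n=-P}^{P+M}b_ne^{\jmath n\omega_0t},
\]
whose complex coefficients solve the homogeneous linear system
\begin{equation}
\label{eq:key}
b(kT)=\df{y}[k]\,a(kT),\qquad k=0,\ldots,2P+2M.
\end{equation}

\begin{theorem}[Reconstruction by Division]
\label{thm:alg}
In the setting of Theorem~\ref{thm:main}, let $s_k=kT$, so that $0<T\leq\tau/(K-1)$. Then \eqref{eq:key} has a nonzero solution, and every nonzero solution satisfies $a\neq0$ and $b=ad$. Consequently, Algorithm~\ref{alg:1} returns $g-\widehat g_0$.
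\end{theorem}

\begin{proof}
The system has $2P+2M+2$ unknowns and $2P+2M+1$ equations, so it has a nonzero solution. Let $(a,b)$ be any such solution. Since $\df{y}[k]=d(kT)$ with at most $M$ exceptions, $b-ad$ vanishes at $2P+M+1$ or more of the points $kT$ in \eqref{eq:key}, all of which lie in $[0,\tau)$. Its harmonics range from $-P$ to $P+M$, so \eqref{eq:zeros} gives $b=ad$. In particular, $a=0$ would force $b=0$. Thus $a\neq0$, and division yields $d$. Finally, for $0<|p|\leq P$ we have $0<|p|T<\tau$. Hence $e^{\jmath p\omega_0T}\neq1$, and \eqref{eq:d} yields $\widehat g_p$.
\end{proof}

\begin{algorithm}[!t]
\caption{Recovery from Equispaced Folded Samples.}
\label{alg:1}
\KwIn{$y[0],\ldots,y[2P+2M+1]$ and $\tau$, $T$, $P$, $M$.}
\KwResult{$\widetilde g=g-\widehat g_0$.}
1) Find any nonzero solution $(a,b)$ of \eqref{eq:key}.\\
2) Divide the polynomial $\sum_n b_nz^{n+P}$ by $\sum_n a_nz^n$, and write the quotient as $\sum_{|p|\leq P}\widehat d_p\,z^{p+P}$.\\
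3) Return $\displaystyle \widetilde g(t)=\sum_{0<|p|\leq P}\frac{\widehat d_p}{e^{\jmath p\omega_0T}-1}\,e^{\jmath p\omega_0t}$.
\end{algorithm}

\subsubsection{Implementation Strategy}
Given $e^{\jmath\omega_0T}$, Gaussian elimination and long division produce the coefficients of $\widetilde g$ in $O((P+M)^3)$ exact arithmetic operations. No roots are computed. If the folds are wanted as well, they follow by subtraction: the net jump of the residue between $kT$ and $(k+1)T$ is $d(kT)-\df{y}[k]$. Since $M$ is only an upper bound, one may always use the largest admissible value, $M=\lfloor K/2\rfloor-P-1$. The output is then correct whenever the true number of folds does not exceed this value.

\section{Worked Examples}

The following examples are not needed for the proofs.

\medskip
\noindent{\bf Example 1: Recovery in the Presence of Leakage.} Let $\tau=2\pi$, $P=M=1$, $K=6$ and $T=\tau/K=\pi/3$. Take $g(t)=2\cos t$, with residue $3$ on $[0,\pi/6)$ and $0$ elsewhere. Then
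\[
y=(-1,1,-1,-2,-1,1),\qquad \df{y}=(2,-2,-1,1,2),\qquad \df{g}=(-1,-2,-1,1,2).
\]
The separation used in \cite{BKP} requires the five-point DFT of $\df{g}$ to vanish in bins $2$ and $3$. However, $\df{g}[5-k]=-\df{g}[k]$ for $k=1,2$, so every bin has real part $\df{g}[0]=-1$.

Algorithm~\ref{alg:1} is unaffected. Here $d(t)=2\cos(t+2\pi/3)$, and \eqref{eq:key} is solved by $a(t)=e^{\jmath t}-1$ and $b=ad$. Step 3) gives $\widehat g_{\pm1}=e^{\pm2\pi\jmath/3}/(e^{\pm\pi\jmath/3}-1)=1$, as it should.

\medskip
\noindent{\bf Example 2: Too Few Samples.} Let $P\geq1$ and $K\leq2(P+M)$, with any sampling instants. Choose disjoint sets $S_1,S_2\subseteq\I{K-1}$, each of size at most $M$, that together miss at most $2P-1$ indices. The zero-mean elements of $\TP$ form a real space of dimension $2P$. Hence there is a nonconstant $h\in\TP$ with $\df{h}[k]=0$ for all $k\notin S_1\cup S_2$. Choose $y$ with $\df{y}=\df{h}$ on $S_1$ and $\df{y}=0$ elsewhere. Then $0$ is consistent with $y$, with exceptions in $S_1$, and so is $h$, with exceptions in $S_2$. For arbitrary step residues, the number of samples in Theorem~\ref{thm:main} therefore cannot be lowered by more than one.

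\section{Conclusions and Take-Home Message}

If two signals in $\TP$ explain the same folded samples, their difference has a critical point in every sampling interval where neither is folded. A nonconstant element of $\TP$ has at most $2P$ critical points per period, and the two sets of folds affect at most $2M$ intervals. So $2P+2M+1$ intervals suffice, which is exactly the $2(P+M+1)$ samples of Theorem~\ref{thm:BKP}. Two questions are not addressed here.
\begin{itemize}
\item Like Theorem~\ref{thm:BKP}, our results concern exact samples. We make no claim about the stability of Algorithm~\ref{alg:1} under noise or rounding.
\item For non-uniform instants we obtain recovery only by a finite search. The efficient decoder relies on \eqref{eq:d}, and we do not know a replacement for general instants.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BKR}
A.~Bhandari, F.~Krahmer and R.~Raskar, ``On unlimited sampling and reconstruction,'' \emph{IEEE Trans. Signal Process.}, vol.~69, pp.~3827--3839, 2021.

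\bibitem{BKP}
A.~Bhandari, F.~Krahmer and T.~Poskitt, ``Unlimited sampling from theory to practice: Fourier-Prony recovery and prototype ADC,'' arXiv:2105.05818, 2021. Our comments refer to this preprint.

\bibitem{SFB}
G.~Shtendel, D.~Florescu and A.~Bhandari, ``Unlimited sampling of bandpass signals: Computational demodulation via undersampling,'' arXiv:2307.04917, 2023.

\bibitem{BBI}
M.~Beckmann, A.~Bhandari and M.~Iske, ``Fourier-domain inversion for the modulo Radon transform,'' arXiv:2307.13114, 2023.

\bibitem{GB}
R.~Guo and A.~Bhandari, ``ITER-SIS: Robust unlimited sampling via iterative signal sieving,'' in \emph{Proc. IEEE ICASSP}, 2023.

\bibitem{Zhang}
Q.~Zhang, J.~Zhu, F.~Qu, Z.~Zhu and D.~W.~Soh, ``On the identifiability from modulo measurements under DFT sensing matrix,'' arXiv:2401.00194, 2024.

\bibitem{RO}
E.~Romanov and O.~Ordentlich, ``Above the Nyquist rate, modulo folding does not hurt,'' arXiv:1903.12289, 2019.

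\bibitem{RS}
J.~L.~Romero and I.~Shafkulovska, ``Stability in unlimited sampling,'' arXiv:2603.24425, 2026.

\bibitem{ReedSolomon}
I.~S.~Reed and G.~Solomon, ``Polynomial codes over certain finite fields,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~8, pp.~300--304, 1960.

\bibitem{Wolf}
J.~K.~Wolf, ``Redundancy, the discrete Fourier transform, and impulse noise cancellation,'' \emph{IEEE Trans. Commun.}, vol.~31, pp.~458--461, 1983.

\bibitem{KS}
S.~Karlin and W.~J.~Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem{WB}
L.~R.~Welch and E.~R.~Berlekamp, ``Error correction for algebraic block codes,'' U.S. Patent 4\,633\,470, 1986.

\bibitem{GS}
P.~Gemmell and M.~Sudan, ``Highly resilient correctors for polynomials,'' \emph{Inform. Process. Lett.}, vol.~43, pp.~169--174, 1992.

\bibitem{Sudan}
M.~Sudan, ``Decoding of Reed Solomon codes beyond the error-correction bound,'' \emph{J. Complexity}, vol.~13, pp.~180--193, 1997.

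\end{thebibliography}

\end{document}
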